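# LIMIT POINTS OF WEIGHTED CRAMÉR–VON MISES-TYPE STATISTICS AND RELATED LAWS OF THE ITERATED LOGARITHM IN $L^r$

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Cramér–von Mises statistic, law of the iterated logarithm, non-locally convex space, order statistic, Wasserstein distance.

## 1. INTRODUCTION AND MAIN RESULTS

Consider independent observations $X_1,X_2,\dots$ from the uniform law on $[0,1]^d$, with empirical distribution functions $F_n$, and put $|t|=t_1\cdots t_d$. Fix $\alpha\in[0,1/2]$ and $r>0$, and write
$$p=1/(1-\alpha),\qquad \ell(x)=\log\log(x\vee e^e),\qquad b(x)=x^{1-\alpha}(2\ell(x))^\alpha,$$
with $\ell_n=\ell(n)$ and $b_n=b(n)$. A weight is a measurable $q\ge0$ that is bounded away from 0 on each $[\delta,1]$, $\delta>0$. Einmahl and Mason [6] studied the processes
$$V_n(t)=\frac{n(F_n(t)-|t|)}{b_n\,q(|t|)}\qquad\text{and, for }d=1,\qquad W_n(t)=V_n(t)1\{t\ge X_{k:n}\},$$
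where $X_{k:n}$ is the $k$-th order statistic. Under a monotonicity condition on $q$ they found a dichotomy in the supremum norm: either the sequence is almost surely unbounded, or it has the limit points suggested by the unweighted process. They deduced sufficient conditions for the statistics $\int|V_n|^r$ and $\int|W_n|^r$ to tend to 0 when $\alpha<1/2$, and to have the corresponding limit set $[0,\kappa]$ when $\alpha=1/2$.

We ask whether these statistics also obey the dichotomy and, if not, which limit sets occur. The dichotomy fails: the statistics can stay bounded while their limit set moves away from 0. For $\int|W_n|^r$ we characterize boundedness and find the limit set in every bounded case, for all $\alpha$, $r$, $k$ and $q$. The classical exponent $r=2$ turns out to be exceptional.

Let $d=1$, and let $\mu$ be a Borel measure on $(0,1]$ with $M(t)=\mu([t,1])<\infty$ for $t>0$. Set
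$$S_n(t)=n(F_n(t)-t),\qquad T_{n,k}=b_n^{-r}\int_{[X_{k:n},1]}|S_n|^r\,d\mu .$$
For $d\mu=q^{-r}dt$ this is $\int|W_n|^r$. Let $\mathbb F$ be the set of absolutely continuous $f$ with $f(0)=f(1)=0$ and $\int f'^2\le1$, and let $\zeta$ be standard normal. Define
$$B=\int_0^1\frac{t^{k-1}M(t)^{kp/r}}{\ell(1/t)^{k\alpha p}}\,dt,\qquad \kappa=\sup_{f\in\mathbb F}\int|f|^rd\mu,$$
$$J_n=\frac{E|\zeta|^r}{(2\ell_n)^{r/2}}\int_{[1/n,1]}(t(1-t))^{r/2}d\mu .$$
For $r\ne2$ put $\Lambda_n^-=J_n$ and $\Lambda_n^+=J_n+\kappa$. For $r=2$, let $\lambda_{n,1}\ge\lambda_{n,2}\ge\dots$ be the eigenvalues of the kernel $s\wedge t-st$ on $L^2([1/n,1],\mu)$, and let $\Lambda_n^-$ and $\Lambda_n^+$ be the infimum and supremum of
$$(1.1)\qquad\Big\{\frac1{2\ell_n}\sum_j\lambda_{n,j}v_j:\ v_j>0,\ \sum_j(v_j-1-\log v_j)\le2\ell_n\Big\}.$$

**THEOREM 1.** Let $d=1$, $k\in\mathbb N$, $\alpha\in[0,1/2]$ and $r>0$.

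(i) If $B=\infty$, or if $\alpha=1/2$ and $\kappa+\sup_nJ_n=\infty$, then $\limsup T_{n,k}=\infty$ a.s.

(ii) If $\alpha<1/2$ and $B<\infty$, then $T_{n,k}\to0$ a.s.

(iii) If $\alpha=1/2$ and $B+\kappa+\sup_n J_n<\infty$, then almost surely $\{T_{n,k}\}$ is bounded and its set of limit points is
$$[\liminf\Lambda_n^-,\ \limsup\Lambda_n^+].$$
This set equals $[0,\kappa]$ if and only if $J_n\to0$.

Without truncation, and for $r<p$, we can treat much more general processes. Let the $X_i$ be i.i.d. in any measurable space, and let $(\mathbb T,\mu)$ be σ-finite and countably generated. For a jointly measurable $h$ assume
$$(1.2)\qquad \xi_i(t)=h(X_i,t),\qquad E\xi_1(t)=0,\qquad E\xi_1(t)^2<\infty\quad(t\in\mathbb T).$$
Write $\Phi(x)=\int|x|^rd\mu$ and $\|x\|=\Phi(x)^{1/r}$, and put
$$S_n=\xi_1+\dots+\xi_n,\qquad T_n=\Phi(S_n/b_n),\qquad m_n=ET_n.$$
With $Ug(t)=Eg(X_1)\xi_1(t)$, set $\kappa=\sup\{\Phi(Ug):Eg(X_1)^2\le1\}$. This agrees with the earlier definition. Finally, for $0\le\theta\le1$ let
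$$\gamma(\theta)=\sup\Big\{x\in\mathbb R:\sum_{n\ge2:\ m_n>x}\frac1{n(\log n)^\theta}=\infty\Big\}.$$

**THEOREM 2.** Assume (1.2), $0<\alpha\le1/2$ and $0<r<p$. Consider the conditions

(a) $\sum_nP(\|\xi_1\|>b_n)<\infty$;

(b) $\sup_n m_n<\infty$;

(c) $\kappa<\infty$ (imposed only when $\alpha=1/2$).

If one of them fails, then $\limsup T_n=\infty$ a.s. If they hold and $\alpha<1/2$, then $T_n-m_n\to0$ a.s. If they hold and $\alpha=1/2$, then almost surely $\{T_n\}$ is bounded and its set of limit points is
$$(1.3)\qquad\Big[\liminf m_n,\ \sup_{0\le\theta\le1}\big(\gamma(\theta)+\kappa\theta^{r/2}\big)\Big].$$

We give two applications. The first shows that for $d\ge2$, $\alpha=1/2$ and $r<2$, a single growth condition replaces the integral test.

**COROLLARY 1.** Let $d\ge2$, $\alpha=1/2$, $0<r<2$, let $q$ be a weight, and put
$$J_n=\frac{E|\zeta|^r}{(2\ell_n)^{r/2}}\int_{|t|\ge1/n}\frac{|t|^{r/2}}{q(|t|)^r}\,dt .$$
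The sequence $\int|V_n|^r$ is a.s. bounded if and only if $\sup J_n<\infty$. In that case $\kappa<\infty$, and the limit set is $[0,\kappa]$ if and only if $J_n\to0$. If $J_n\to J<\infty$, the limit set is $[J,J+\kappa]$.

The second gives the constant in the law of the iterated logarithm for the Wasserstein distance on the line.

**COROLLARY 2.** Let the $X_i$ have a distribution function $F$ on $\mathbb R$ with finite mean and variance $\sigma^2\le\infty$. Let $\Gamma^-$ and $\Gamma^+$ be the lower and upper limits, as $x\to\infty$, of $(\pi\ell(x))^{-1/2}\int_{-x}^x(F(1-F))^{1/2}$. Then
$$\limsup_{n\to\infty}\Big(\frac n{2\ell_n}\Big)^{1/2}\int_{\mathbb R}|F_n-F|=\sigma+\Gamma^+\qquad\text{a.s.}$$
If this is finite, the set of limit points is a.s. $[\Gamma^-,\sigma+\Gamma^+]$.

Some comments follow; the proofs are in Section 2.

**Remark 1.** For $r\ge1$, $L^r$ is a Banach space. There the boundedness criterion of Theorem 2 is due to Ledoux and Talagrand [12] for $\alpha=1/2$, and the case $\alpha<1/2$ is essentially known (de Acosta [1], U. Einmahl and Li [7]). For $\alpha=1/2$, [2] and [7] place $\limsup\|S_n\|/b_n$ between the maximum and the sum of $\kappa^{1/r}$ and $\limsup E\|S_n\|/b_n$; see also Problem 5 in [13, p. 457]. Formula (1.3) gives the exact value under (1.2). The untruncated case $r=2$ goes back to Goodman, Kuelbs and Zinn [10].

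For $r<1$ the space is not locally convex, and the duality behind these results is lost. Weak limit theorems in quasi-normed spaces appear in [14], but we know of no earlier criterion for the law of the iterated logarithm in this range.

**Remark 2.** Take $q(t)=t^{1-\alpha+1/r}(\log(e/t))^\beta$. Corollary 2 of [6] has its threshold at $\beta=(1-\alpha)/k+1/r$. By Theorem 1 the true threshold is $(1-\alpha)/k$ for $\alpha<1/2$ and $\max(1/(2k),1/r)$ for $\alpha=1/2$.

For a displaced limit set, take $\alpha=1/2$, $r<2k$, $r\ne2$ and
$$q(t)^{-r}=t^{-1-r/2}(\log(e/t))^{-1}\ell(1/t)^{r/2-1}.$$
Then $B<\infty$, and $\kappa<\infty$ by (2.8) below. The limit set is $[J,J+\kappa]$ with $J=2^{1-r/2}E|\zeta|^r/r>0$.

**Remark 3.** The separate formula for $r=2$ is needed. Let $\alpha=1/2$ and $k\ge2$, and let $\mu$ put mass $1/t_i$ at $t_i=\exp(-e^i)$ for $i\ge i_0$. Then $B<\infty$ and $J_n\to1/2$. There are $\ell_n+O(1)$ eigenvalues, all close to 1 if $i_0$ is large. As $i_0\to\infty$, the limit set therefore approaches $\{v/2:v-1-\log v\le2\}\approx[0.03,2.25]$. The formula for $r\neq2$ would give $[0.5,1.5]$.

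**Remark 4.** The law of the iterated logarithm for $\int|F_n-F|$ is known under the central limit condition $\int(F(1-F))^{1/2}<\infty$ of [3]; see [5, Remark 4.3]. Corollary 2 does not need it. For example, if $X_1\ge0$ and $1-F(x)\sim1/(x^2(\log x)^2\log\log x)$, then $\Gamma^\pm=2/\sqrt\pi$.

**Remark 5.** Proposition 1 below uses Yurinskii's martingale decomposition and a truncation modelled on [7, Theorem 4]. To reach $r<1$ we combine these with a smoothing of $|x|^r$ and Maurey's factorization theorem. Lemma 1 is a variant of Klass's $K$-function estimates, and Lemma 2 is the argument of Pitt's theorem. The series in (2.9) is that of Mori [16].

## 2. PROOFS

Put $\bar r=r\wedge1$ and $[x]=\|x\|^{\bar r}$, so that $[x+y]\le[x]+[y]$. Let $I_j=(e^{-j-1},e^{-j}]$. For $1<\rho\le2$ let $n_i=\lceil\rho^i\rceil$. A function of $N$ is called *summable* if its sum over $N=n_i$ is finite. The letters $c,C$ denote positive constants that may change, and $\mathbb B$ is a Brownian bridge. Besides textbook results we use the following facts.

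**FACT 1.** (Freedman [9].) Suppose a martingale starts at 0, has increments bounded by $a$, and its conditional variances sum to at most $v$. Then its maximal modulus exceeds $x$ with probability at most $2\exp(-x^2/(2v+2ax))$.

**FACT 2.** (Maurey [15].) Let $r<1$ and let $U$ be a bounded linear map from a Hilbert space into $L^r(\mu)$. There is a probability density $\varphi>0$ such that $\int|Ug|^2\varphi^{1-2/r}d\mu\le C_r\|U\|^2$ for all unit vectors $g$.

**FACT 3.** (Hoffmann-Jørgensen; see [13, Propositions 6.7 and 6.8].) Consider rows of independent summands $y_i$ with partial sums $Z_l$, and let $u>0$. If $\max_l[Z_l]$ is bounded in probability and $E\max_i[y_i]^u$ is bounded, then $E\max_l[Z_l]^u$ is bounded. The proof uses only the triangle inequality, so it covers $r<1$.

**FACT 4.** (Borell [4].) Let $\Theta$ be continuous on $C[0,1]$, with $|\Theta(x+uf)-\Theta(x)|\le a$ for all $x$ and all $f\in\mathbb F$. Then $\Theta(\mathbb B)$ differs from its median by more than $a$ with probability at most $2e^{-u^2/2}$.

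**FACT 5.** (Komlós, Major and Tusnády [11].) For $d=1$ one can construct partial sums $\mathbb K_n$ of independent Brownian bridges with $\sup_t|n(F_n(t)-t)-\mathbb K_n(t)|=O(\log^2n)$ a.s.

**FACT 6.** (Philipp [17].) Partial sums of centered, square integrable i.i.d. vectors in a separable Hilbert space can be approximated a.s. within $o((n\ell_n)^{1/2})$ by a Brownian motion with the same covariance.

**LEMMA 1.** Let $\Sigma_n$ be the partial sums of centered, non-degenerate, real i.i.d. variables $Y_i$, and put $e_{n,u}=(E|\Sigma_n|^u)^{1/u}$. Assume $e_{1,r\vee1}<\infty$. Let $\omega(x)=x^2$ for $|x|\le1$ and $\omega(x)=|x|^{r\vee1}$ otherwise. Then
$$(2.1)\qquad nE\omega(Y_1/e_{n,r\vee1})\le C_r,$$
$$(2.2)\qquad e_{n,1}\le C_r\sum_{l\ge0}2^{-l}e_{2^ln,r}\qquad\text{if }r<1.$$

**PROOF.** Let $\tilde Y_i$ be the symmetrized variables, and scale so that $e_{n,u}=1$. Khintchine's inequality gives $E(\sum_{i\le n}\tilde Y_i^2)^{u/2}\le C$. Hence $P(\sum\tilde Y_i^2\le D^2)\ge1/2$ for some $D=D_u\geq1$, and $(Ee^{-\tilde Y_1^2/D^2})^n\ge1/(2e)$. It follows that
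$$nE(\tilde Y_1^2\wedge1)\le C,\qquad \tfrac n2E|\tilde Y_1|^u1\{|\tilde Y_1|>D\}\le E\max_{i\le n}|\tilde Y_i|^u\le C.$$
Take $u=r\vee1$. Since $\omega$ is comparable to a convex function, Jensen's inequality gives (2.1).

For (2.2), apply the first bound with $u=r$ and sample sizes $2^ln$ to the terms of
$$e_{n,1}\le\big(nE\tilde Y_1^21\{|\tilde Y_1|\le e_{n,r}\}\big)^{1/2}+\sum_{l\ge0}ne_{2^{l+1}n,r}\,P(|\tilde Y_1|>e_{2^ln,r}).\qquad\square$$

**LEMMA 2.** Write $\kappa(\mathbb S)$ for $\kappa$ computed with $\mu$ restricted to $\mathbb S$. If $r<2$, $\kappa<\infty$ and $\mathbb S_j\downarrow\emptyset$, then $\kappa(\mathbb S_j)\to0$.

**PROOF.** Otherwise there are $\varepsilon>0$, disjoint sets $\mathbb S_i'$ and unit vectors $g_i$ with $\Phi(1_{\mathbb S_i'}Ug_i)\ge\varepsilon$. With random signs, Khintchine's inequality gives $c\varepsilon m\le E\Phi(U\sum_{i\le m}\pm g_i)\le\kappa m^{r/2}$. This fails for large $m$. □

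The next inequality is the main tool for both theorems.

**PROPOSITION 1.** Let $r,\varepsilon,D>0$ and $s\ge1$. Let $y_1,\dots,y_n$ be i.i.d. processes as in (1.2), with partial sums $Z_l$, and let $U$ and $\kappa$ refer to $y_1$. Put
$$e(t)=(E|Z_n(t)|^{r\vee1})^{1/(r\vee1)},\qquad\tau^2=n\kappa^{2/r},\qquad\beta=nE([y_1]\wedge[y_1]^s),$$
and assume $\|e\|\le D$. Then
$$(2.3)\qquad\big|[Z_n]-E[Z_n]\big|\le\varepsilon\qquad\text{and}\qquad\max_{l\le n}[Z_l]\le2[e]+\varepsilon$$
hold outside an event of probability at most $2\exp(-c/\tau^2)+C\beta$. Here $c=c(r,\varepsilon)$ and $C=C(r,\varepsilon,s,D)$. If $s=2/\bar r$, the exponential term may be omitted, even when $\tau=\infty$.

**PROOF.** We may assume that $e>0$ everywhere and that $\beta$ is small. Let $\varphi$ be the density of Fact 2 if $r<1$ and $\tau<\infty$, and let $\varphi=0$ otherwise. With $\delta^{\bar r}=\varepsilon/8$, put
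$$w=\delta e/D+\delta\varphi^{1/r},\qquad z=(x^2+w^2)^{1/2},\qquad\Psi(x)=[z].$$
Then $0\le\Psi(x)-[x]\le[w]\le\varepsilon/4$ and $|\Psi(x+y)-\Psi(x)|\le[y]$. Define
$$\Psi_x'(y)=r\int z^{r-2}xy\,d\mu\quad(r<1),\qquad \Psi_x'(y)=\|z\|^{1-r}\int z^{r-2}xy\,d\mu\quad(r\ge1),$$
and let $R_x(y)=|\Psi(x+y)-\Psi(x)-\Psi'_x(y)|$. We claim that, uniformly in $x\in L^r$,
$$(2.4)\qquad nER_x(y_1)\le C,\qquad nE\Psi_x'(y_1)^2\le C_{r,\varepsilon}\tau^2 .$$

Pointwise we have
$$\big|((x+y)^2+w^2)^{r/2}-z^r-rz^{r-2}xy\big|\le Cz^r\omega(y/z)\le Cz^{r-1}w\,\omega(y/w).$$
The first inequality is Taylor's formula if $|y|\le z/2$, and holds term by term otherwise. The second holds because $\omega(u)/u$ is non-decreasing for $u>0$.

For $r<1$ this gives $R_x(y)\le CR^0(y)$, where $R^0(y)=\int w^r\omega(y/w)d\mu$. For $r\ge1$, the convexity of $\Psi$ and the concavity of $u^{1/r}$ give
$$R_x(y)\le C\|z\|^{1-r}\int z^{r-1}w\,\omega(y/w)\,d\mu.$$
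By (2.1), $nE\omega(y_1(t)/w(t))\le C$ for all $t$. Together with Hölder's inequality when $r>1$, this proves the first half of (2.4).

For the second half, $(E\Psi_x'(y_1)^2)^{1/2}$ is the supremum of $\Psi_x'(Ug)$ over bounded $g$ with $Eg^2\le1$. Fubini's theorem applies here because $E|y_1|\le e\le Cw$. If $r\ge1$, the supremum is at most $\kappa^{1/r}$ by Hölder's inequality. If $r<1$, the Cauchy–Schwarz inequality and Fact 2 give
$$|\Psi_x'(Ug)|\le\delta^{r-1}\int\varphi^{1-1/r}|Ug|\,d\mu\le C_r\delta^{r-1}\kappa^{1/r}.$$
So (2.4) holds.

Now let $\Psi_i(x)=E\Psi(x+Z_n-Z_i)$ and $\Delta_i=\Psi_i(Z_i)-\Psi_i(Z_{i-1})$. If $E_i$ denotes expectation given $y_1,\dots,y_i$, then
$$\Psi_l(Z_l)-E\Psi(Z_n)=\sum_{i\le l}(\Delta_i-E_{i-1}\Delta_i).$$
We have $|\Delta_i|\le A_i:=[y_i]$. Averaging $|\Psi'_x(y_i)|$ and $R_x(y_i)$ over $Z_n-Z_i$, at $x=Z_{i-1}+Z_n-Z_i$, also gives
$$(2.5)\qquad|\Delta_i|\le G_i+R_i,\qquad\sum E_{i-1}G_i^2\le v:=C_{r,\varepsilon}\tau^2,\qquad\sum E_{i-1}R_i\le C.$$

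Put $a=\beta^{1/(2s)}$. Both $\sum P(A_i>a)$ and $\sum EA_i1\{A_i>a\}$ are at most $\beta^{1/2}$, which we may assume is at most $\varepsilon/4$. By independence, outside an event of probability $C\beta$, at most one $A_i$ exceeds $a$ and none exceeds $\varepsilon/4$. The terms $\Delta_i1\{A_i>a\}$ and their conditional means then contribute at most $\varepsilon/2$.

The remaining terms satisfy $\Delta_i^21\{A_i\le a\}\le4G_i^2+2aR_i$. By Fact 1, their centered partial sums exceed $\varepsilon/2$ in modulus with probability at most
$$2\exp\big(-\varepsilon^2/(32v+Ca)\big)\le2\exp\big(-\varepsilon^2/(64v)\big)+C\beta .$$
Thus $\max_l|\Psi_l(Z_l)-E\Psi(Z_n)|\le\varepsilon$ outside an event of the stated probability. Since $E[Z_l]\le[e]$ for $l\le n$, we obtain (2.3) with $2\varepsilon$ in place of $\varepsilon$, which suffices.

Finally let $s=2/\bar r$. It is enough to obtain (2.5) with $v=C\beta^c$, since the exponential term is then $O(\beta)$. For $r\ge1$ take $G_i=A_i1\{A_i\le1\}$ and $R_i=A_i1\{A_i>1\}$. For $r<1$ take
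$$G_i=1\{A_i\le1\}\int_{|y_i|\le w}w^{r-1}|y_i|\,d\mu,\qquad R_i=A_i1\{A_i>1\}+CR^0(y_i).$$
Hölder's inequality gives $G_i\le A_i^{1/(2-r)}R^0(y_i)^{(1-r)/(2-r)}$. A second application gives $nEG_1^2\le C\beta^{r/(2-r)}$. □

For Theorem 1 we also need the deviations of the Gaussian analogue of $T_{N,k}$.

**PROPOSITION 2.** In the setting of Theorem 1, assume $\kappa+\sup J_n<\infty$ and put $Q_N=(2\ell_N)^{-r/2}\int_{[1/N,1]}|\mathbb B|^rd\mu$. For each $\varepsilon>0$ there is $\eta>0$ such that, for large $N$,
$$(2.6)\qquad P\big(Q_N\notin[\Lambda_N^--\varepsilon,\Lambda_N^++\varepsilon]\big)\le(\log N)^{-1-\eta},$$
$$(2.7)\qquad P(Q_N>\Lambda_N^+-\varepsilon)\wedge P(Q_N<\Lambda_N^-+\varepsilon)\ge1/\log N .$$

**PROOF.** We may assume $\kappa>0$. Write $L=\ell_N$ and $x=(2L)^{-1/2}\mathbb B1_{[1/N,1]}$. Note that $EQ_N=J_N$. By Fact 4, for each fixed $\mathbb S$ the variable $\Phi(x1_{\mathbb S})$ differs from its median by $o(1)$ in mean. In particular $Q_N-J_N\to0$ in probability.

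Choose $\delta$ with $\kappa([\delta,1])>\kappa-\varepsilon$, and let $Q'=\Phi(x1_{[\delta,1]})$. Then $EQ'\to0$. Schilder's theorem gives, for some $\eta>0$ and large $N$,
$$P(Q'>\kappa+\varepsilon)\le e^{-(1+\eta)L},\qquad P(Q'>\kappa-\varepsilon)\ge e^{-(1-\eta)L}.$$

*The case $r<2$.* If $\delta$ is small, Lemma 2 and Fact 4 give $|Q_N-Q'-J_N|\le\varepsilon$ outside probability $2e^{-2L}$. Both assertions follow.

*The case $r>2$.* Let $\nu(dt)=t^{r/2}\mu(dt)$, so that $\nu([1/N,1])\le CL^{r/2}$. Testing $\kappa$ with $f(t)=(t\wedge u-tu)/\sqrt u$, $u=e^{-j}$, shows that $\nu(I_j)\le C$. Hardy's inequality gives
$$(2.8)\qquad\sum_j\sup_{t\in I_j}f(t)^2/t\le C\qquad(f\in\mathbb F).$$
Put $w(t)=(t/2L)^{1/2}$ and $\Theta_A=\int_{(0,\delta)}(|x|\wedge Aw)^rd\mu$. By (2.8) and the Cauchy–Schwarz inequality, shifting $\mathbb B$ by $uf$ changes $\Theta_A$ by at most
$$C_AuL^{-r/2}\Big(\sum_j\nu(I_j\cap[1/N,1])^2\Big)^{1/2}\le C_AuL^{-r/4}.$$
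For $u=2\sqrt L$ this tends to 0. For large $A$, the mean of $\Theta_A$ is eventually within $\varepsilon/2$ of $J_N$. Hence $|\Theta_A-J_N|\le\varepsilon$ outside probability $2e^{-2L}$. Since $Q_N\ge Q'+\Theta_A$, we obtain (2.7) and the lower half of (2.6).

For the upper half, $\|(|x|-Aw)_+\|$ has median at most $\varepsilon$ if $A$ is large. By Fact 4 it exceeds $\kappa^{1/r}+2\varepsilon$ with probability at most $2e^{-(1+\eta)L}$. It remains to note that, for large $A'$,
$$|x|^r\le(1+\varepsilon)(|x|-Aw)_+^r+(|x|\wedge A'w)^r,$$
and that the last term integrates to $\Theta_{A'}+o(1)$.

*The case $r=2$.* Now $2LQ_N=\sum\lambda_j\zeta_j^2$, with $\lambda_j=\lambda_{N,j}\le\kappa$ and independent standard normal $\zeta_j$. Put $\chi(v)=v-1-\log v$. Since $v\le2\chi(v)+2$, the sets (1.1) are uniformly bounded.

Take $v_j=(1-z\lambda_j)^{-1}$, choosing $z>0$, respectively $z<0$, so that $\sum\chi(v_j)=2(1+\eta)L$. By Chernoff's bound, $2LQ_N$ lies above, respectively below, $\sum\lambda_jv_j$ with probability at most $e^{-(1+\eta)L}$. By convexity, the numbers $1+(v_j-1)/(1+\eta)$ are admissible in (1.1). For small $\eta$ this proves (2.6).

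For (2.7), take any admissible $(v_j)$ and put $u_j=1+(1-\eta)(v_j-1)$. Choose $A>1$ such that $u-1\le(1+\eta)\chi(u)$ for $u>A$. Let $\tilde P$ make the $\zeta_j$ independent, with law $N(0,u_j)$ if $u_j\le A$ and $N(\sqrt{u_j-1},1)$ otherwise. Its relative entropy with respect to $P$ is at most $(1-\eta^2)L$.

Under $\tilde P$, $Q_N$ has mean $\sum\lambda_ju_j/(2L)$ and variance $O(1/L)$. So the event $\mathcal E$ that $Q_N$ is within $\varepsilon/2$ of this mean satisfies $\tilde P(\mathcal E)\to1$, uniformly in $(v_j)$. The entropy inequality
$$\tilde P(\mathcal E)\log(1/P(\mathcal E))\le(1-\eta^2)L+\log2$$
gives $P(\mathcal E)\ge e^{-L}$ for large $N$. For small $\eta$ this proves (2.7). □

**PROOF OF THEOREM 1.** Put $a_j=M(e^{-j})^{1/r}/b(e^j)$ and $H(x)=P(M(X_1)^{1/r}>x)$. Then
$$(2.9)\qquad B<\infty\iff\sum_ja_j^{kp}<\infty\iff(NH(b_N))^k\text{ is summable}.$$
The first equivalence follows from the monotonicity of $M$. By Fubini's theorem, the last condition means $\int_0^1t^{k-1}(b^{-1}(M(t)^{1/r}))^kdt<\infty$, where $b^{-1}(x)\asymp x^p\ell(x)^{-\alpha p}$. If this integral or $B$ is finite, $M(t)$ grows at most like a power of $1/t$. The set where $M(t)^{p/r}\le t^{-1/2}$ contributes a finite amount to both. Elsewhere $\ell(M(t)^{1/r})\asymp\ell(1/t)$, and (2.9) follows.

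Since $b^{-1}(x/\delta)\le\delta^{-2}b^{-1}(x)$, the same computation shows that, when $B<\infty$,
$$(2.10)\qquad\sum_i(n_iH(\delta b_{n_i}))^k\le C\delta^{-2k}\qquad(0<\delta\le1).$$

*Step 1: the case $B=\infty$.* If $(a_j)$ is unbounded, so is $\mu(I_j)/b(e^j)^r$. For $n=\lfloor e^j/2\rfloor$ and large $j$, the event $X_{k:n}\le e^{-j-1}$ has probability at least $c$, and on it $S_n\ge1/2$ throughout $I_j$. Thus $\limsup T_{n,k}=\infty$ with positive probability, and hence a.s. by the Hewitt–Savage law.

If $(a_j)$ is bounded, then $M(1/(2n))\le Cb_n^r$. Fix $A$. For $n=2^i$ consider the event that at least $k$ of the $X_l$, $n/2<l\le n$, satisfy $M(X_l)>Ab_n^r$. These events are independent. By (2.9), applied to $\mu/A$, infinitely many occur. On such an event $\mu([X_{k:n},1/(2n)))\ge(A-C)b_n^r$, so $T_{n,k}\ge2^{-r}(A-C)$. Let $A\to\infty$.

*Step 2: a deterministic cut-off.* Assume $B<\infty$ from now on, and fix $s>r\vee2k$. We show that, along $N=n_i$,
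$$(2.11)\qquad\max_{N/2\le n\le N}b_N^{-r}\Big|\int_{[X_{k:n},1]}|S_n|^rd\mu-\int_{[1/N,1]}|S_n|^rd\mu\Big|\to0\quad\text{a.s.}$$
On $[X_{k:n},1/N)$ we have $|S_n|\le NF_N$. This range contributes at most
$$b_N^{-r}\sum_{l\ge k}l^rM(X_{l:N})1\{X_{l:N}<1/N\}.$$
With $\delta_l^r=\varepsilon l^{-r-2}$, the $l$-th term exceeds $\varepsilon l^{-2}$ with probability at most $(NH(\delta_lb_N))^k/l!$. By (2.10), these bounds have a finite sum over $l$ and $N=n_i$.

For $t\ge1/N$, the variable $\max_n|S_n(t)|1\{t<X_{k:n}\}$ is at most $kNt$ and vanishes outside probability $Ce^{-Nt/4}$. Its $L^s(P)$-norm is therefore bounded. By Minkowski's inequality, the range $[1/N,X_{k:n})$ contributes a variable whose moment of order $s/r$ is at most $C(M(1/N)^{1/r}/b_N)^s$. This is summable, and (2.11) follows.

By the inequalities of Doob and Rosenthal, $\max_{n\le N}|S_n(t)|$ has $L^s(P)$-norm at most $C\sqrt{Nt}$ for $t\ge1/N$. With $m=\lceil\log N\rceil$, the $L^{s/r}(P)$-norm of $\max_{n\le N}b_N^{-r}\int_{[1/N,1]}|S_n|^rd\mu$ is thus at most
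$$C\sum_{j\le m}e^{-(m-j)r(1/2-\alpha)}a_j^r.$$
If $\alpha<1/2$, the $(s/r)$-th power of this is summable by Young's inequality. This proves (ii).

*Step 3: reduction to a subsequence.* Let $\alpha=1/2$ and $Y_N=b_N^{-r}\int_{[1/N,1]}|S_N|^rd\mu$. If $\kappa=\infty$, Finkelstein's theorem [8], applied on the intervals $[\delta,1]$, gives $\limsup T_{n,k}=\infty$.

For $1/N\le t\le1/2$, each absolute moment of $S_N(t)/\sqrt{Nt(1-t)}$ lies between positive constants, and tends to the normal moment as $Nt\to\infty$. If $J_n$ is unbounded, the Minkowski and Paley–Zygmund inequalities give $P(Y_N\ge cJ_N)\ge c$ along some $N=n_i$ with $J_N\to\infty$. With (2.11) and the zero-one law, this completes (i).

Now assume $\kappa+\sup J_n<\infty$. All moments of $Y_N$ are bounded. Also $EY_N=J_N+o(1)$, because $a_j\to0$ makes each range $[1/N,A/N]$ negligible.

We apply Proposition 1 to $y_l(t)=(1\{X_l\le t\}-t)1\{t\ge1/N\}/b_N$. Since $\int t^rd\mu<\infty$,
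$$NE\|y_1\|^s\le C\sum_{j\le m}e^{-(m-j)(s/2-1)}a_j^s+CNb_N^{-s},$$
so $\beta$, taken with exponent $s/\bar r$, is summable. With $N$ summands, $\|e\|\le C$ and $\tau^2\le C/\ell_N$. The first part of (2.3) and uniform integrability give, for each $\varepsilon$, an $\eta\in(0,1/2]$ such that
$$(2.12)\qquad P(|Y_N-J_N|>\varepsilon)\le2(\log N)^{-\eta}+\text{a summable term}.$$

With at most $\delta N$ summands, $\|e\|\le C\delta^{1/(r\vee2)}$ and $\tau^2\le C\delta/\ell_N$. The second part of (2.3) and the Borel–Cantelli lemma give
$$(2.13)\qquad\lim_{\rho\downarrow1}\limsup_{i}\max_{n_{i-1}\le n\le n_i}\big[(S_{n_i}-S_n)1_{[1/n_i,1]}/b_{n_i}\big]=0\quad\text{a.s.},$$
with $\rho$ running through a sequence.

Write $\Lambda^-=\liminf\Lambda_n^-$ and $\Lambda^+=\limsup\Lambda_n^+$. It now suffices to show, for each $\rho$, that $Y_{n_i}$ has lower and upper limits $\Lambda^-$ and $\Lambda^+$. Indeed, by (2.11) and (2.13), $T_{n,k}$ then has the same limits and $T_{n+1,k}-T_{n,k}\to0$. Its limit points therefore fill the interval.

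*Step 4: Gaussian approximation.* Define $Y_N'$ like $Y_N$, with $\mathbb K_N$ in place of $S_N$. It has the law of $Q_N$, so by (2.6) the lower and upper limits of $Y'_{n_i}$ lie in $[\Lambda^-,\Lambda^+]$.

Let $t_N=(\log N)^5/N$ and $\nu(dt)=t^{r/2}\mu(dt)$. Fact 5 and the bound $\nu([1/N,1])\le C\ell_N^{r/2}$ give
$$\Phi\big((S_N-\mathbb K_N)1_{[t_N,1]}/b_N\big)\to0\quad\text{a.s.}$$
For the remaining window, put $\nu_i=\nu([1/n_i,t_{n_i}))$. Each $t$ lies in $O(\log I)$ of the windows with $i\le I$, so $\sum_{i\le I}\nu_i\le C(\log I)^{1+r/2}$.

With $\eta$ from (2.12), call $i$ *exceptional* if $\nu_i>i^{-\eta/2}$. The sum of $i^{-\eta}$ over exceptional $i$ is at most $\sum_i\nu_ii^{-\eta/2}<\infty$. Hence $|Y_{n_i}-J_{n_i}|\le\varepsilon$ for all large exceptional $i$.

For the other $i$, the contributions of the window to $Y_{n_i}$ and $Y_{n_i}'$ have $L^u(P)$-norms $O(i^{-\eta/2})$ for every $u$. So $Y_{n_i}-Y_{n_i}'\to0$ a.s. along these $i$. Since $\Lambda_n^-\le J_n\le\Lambda_n^+$ and $\varepsilon$ is arbitrary, the lower and upper limits of $Y_{n_i}$ lie in $[\Lambda^-,\Lambda^+]$.

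To reach $\Lambda^+$, take a rapidly increasing sequence of integers $N$ with $\Lambda_N^+\to\Lambda^+$, and fix a large $l$. For each $N$ consider the non-exceptional multiples $i$ of $l$ with $N\le n_{i-l}<n_i\le N^2$. There are at least $c\log N$ of them. The variables
$$\Phi\Big(1_{[1/N,1]}\frac{\mathbb K_{n_i}-\mathbb K_{n_{i-l}}}{(2(n_i-n_{i-l})\ell_N)^{1/2}}\Big)$$
are independent, each with the law of the corresponding $Q_N$. By (2.7), infinitely many exceed $\Lambda_N^+-\varepsilon$. Moreover $\ell_{n_i}\sim\ell_N$, and by (2.6) we eventually have
$$\Phi(1_{[1/N,1]}\mathbb K_{n_{i-l}}/b_{n_i})\le C\rho^{-lr/2}.$$
Since $[1/N,1]\subset[1/n_i,1]$, letting $l\to\infty$ and $\varepsilon\to0$ gives $\limsup Y_{n_i}\ge\Lambda^+$. For $\Lambda^-$, argue in the same way with $\sqrt N\le n_{i-l}<n_i\le N$, where the inclusion is reversed.

The last assertion of (iii) is clear for $r\ne2$. For $r=2$, the choice $v_1=1+2\ell_n$, $v_j=1$ for $j>1$, and the inequality $v\le(1+\eta)\chi(v)+C_\eta$ give
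$$J_n+\lambda_{n,1}\le\Lambda_n^+\le(1+\eta)\kappa+C_\eta J_n.$$
Since $\lambda_{n,1}\to\kappa$ and $0\le\Lambda_n^-\le J_n$, the assertion follows. □

For Theorem 2 we first treat the part of $\mathbb T$ on which the classical theory applies. Call a sequence $(x_n)$ *slowly oscillating* if $x_{n'}-x_n\to0$ whenever $n\to\infty$ and $n'/n\to1$.

**PROPOSITION 3.** Assume (1.2), $\alpha=1/2$, $r<2$, $\mu(\mathbb T)<\infty$ and $\sup_tE\xi_1(t)^2<\infty$. Let $(m_n)$ be any bounded, slowly oscillating sequence, and define $\gamma$ from it. Then
$$\limsup_n\big(m_n+\Phi(S_n/b_n)\big)=\sup_{0\le\theta\le1}\big(\gamma(\theta)+\kappa\theta^{r/2}\big)\quad\text{a.s.}$$

**PROOF.** Here $\xi_1$ is square integrable in $L^2(\mu)$, and $\|\cdot\|\le C\|\cdot\|_2$. Project $\xi_1$ on finitely many eigenvectors of its covariance, with mean square error at most $\varepsilon^2$. By Fact 6 and the Gaussian law of the iterated logarithm, this changes $[S_n/b_n]$ ultimately by $O(\varepsilon^{\bar r})$. The same bound holds for the change in $\kappa^{\bar r/r}$.

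Using Fact 6 again, we may therefore replace $\Phi(S_n/b_n)$ by $\psi(W(n)/b_n)$. Here $W$ is a finite-dimensional standard Brownian motion, and $\psi$ is continuous and homogeneous of degree $r$, with maximum $\kappa$ on the unit sphere.

The sequence $W(n)/b_n$ is a.s. slowly oscillating. Up to errors that vanish as $\rho\downarrow1$, we may thus restrict to $n=n_i$ and define $\gamma$ through the sums $\sum_{i:m_{n_i}>x}i^{-\theta}$.

Let $I\subset\mathbb N$ and $0\le\theta\le1$. If $\sum_{i\in I}i^{-\theta}<\infty$, Gaussian tail bounds show that all limit points of $W(n_i)/b_{n_i}$ along $I$ have length at most $\sqrt\theta$.

If the sum diverges, every $z$ of length $\sqrt\theta$ is a.s. a limit point along $I$. For $\theta=0$ this follows from convergence in probability. For $\theta>0$, choose a residue class modulo $l$ on which the sum diverges. Along it, the vectors $(W(n_i)-W(n_{i-l}))/(2(n_i-n_{i-l})\ell_{n_i})^{1/2}$ are independent. They fall in a given neighbourhood of $z$ with probability eventually at least $i^{-\theta}$. Apply the Borel–Cantelli lemma and let $l\to\infty$.

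Now take $I=\{i:m_{n_i}>x\}$. The divergent case gives the lower bound. For the upper bound, suppose that along a subsequence $m_{n_i}\to x$ and the length of $W(n_i)/b_{n_i}$ tends to $\sqrt\theta$. Then $\theta\le1$ and $x\le\gamma(0)$. The convergent case, used with rational parameters, gives $x\le\gamma(\theta')$ for every rational $0\le\theta'<\theta$. Hence $x+\kappa\theta^{r/2}$ is at most the stated supremum. □

**PROOF OF THEOREM 2.** Choose sets $\mathbb T_j\uparrow\mathbb T$ of finite measure on which $E\xi_1(t)^2$ is bounded. Then $\kappa(\mathbb T_j)\uparrow\kappa$. If (c) fails, apply Proposition 3 on $\mathbb T_j$ with the zero sequence. If (a) fails, then $\limsup\|\xi_n\|/b_n=\infty$ a.s. In both cases $\limsup T_n=\infty$.

Assume (a), and let $0<u<p<u'$. By regular variation,
$$\sum_in_i\big((x/b_{n_i})^u\wedge(x/b_{n_i})^{u'}\big)\le C(1+b^{-1}(x)).$$
Consequently
$$(2.14)\qquad NE\big(\|\xi_1/b_N\|^u\wedge\|\xi_1/b_N\|^{u'}\big)\text{ is summable}.$$
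In particular $E\max_{i\le n}\|\xi_i/b_n\|^u$ is bounded. If $\sup T_n<\infty$ with positive probability, then this holds a.s., and Fact 3 gives (b). This proves the first assertion.

Now assume all the conditions. Since $(E\Phi(\cdot))^{\bar r/r}$ is subadditive and $E\Phi(S_l)\le Cb_l^r$, the sequence $(m_n)$ is slowly oscillating. If $r>1$, Doob's inequality and Fact 3 with $r<u<p$ show that $(T_n)$ is uniformly integrable. Concentration of the norm about its mean can therefore be converted into concentration of its $r$-th power about the mean of that power.

Let $e_n(t)=(E|S_n(t)|^{r\vee1})^{1/(r\vee1)}$. Then $\Phi(e_n)\le Cb_n^r$. For $r\ge1$ this is (b). For $r<1$, (2.2) and $\alpha>0$ give
$$\Phi(e_n)\le C\sum_{l\ge0}2^{-lr}b_{2^ln}^r\,m_{2^ln}\le Cb_n^r.$$

Thus Proposition 1 applies to $y_l=\xi_l/b_N$. Take $s=2/\bar r$ if $\alpha<1/2$ and $s=3/\bar r$ if $\alpha=1/2$. In both cases $\beta$ is summable by (2.14). With at most $\delta N$ summands we have $\|e\|\le C\sqrt\delta$ and, if $\alpha=1/2$, $\tau^2\le C\delta/\ell_N$. So (2.13) holds without the indicator.

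If $\alpha<1/2$, the first part of (2.3) gives $T_{n_i}-m_{n_i}\to0$ a.s. By (2.13), $T_n-m_n\to0$ a.s.

If $\alpha=1/2$, apply Proposition 1 on $\mathbb T\setminus\mathbb T_j$. There $\tau^2=\kappa(\mathbb T\setminus\mathbb T_j)^{2/r}/(2\ell_N)$, so by Lemma 2 the exponential term is summable for $j\ge j(\varepsilon)$. Since $E\Phi(1_{\mathbb T_j}S_n/b_n)\to0$, we obtain with (2.13)
$$\lim_{j\to\infty}\limsup_{n\to\infty}\big|T_n-m_n-\Phi(1_{\mathbb T_j}S_n/b_n)\big|=0\quad\text{a.s.}$$
Proposition 3 now gives the upper endpoint of (1.3). The variables $\Phi(1_{\mathbb T_j}S_n/b_n)$ are non-negative and tend to 0 in probability, which gives the lower endpoint. Finally $T_{n+1}-T_n\to0$, so every intermediate value is a limit point. □

**PROOF OF COROLLARY 1.** We apply Theorem 2 with $d\mu=q(|t|)^{-r}dt$. The region $|t|>e^{-2}$ affects none of the estimates below, so we take $j\ge2$. Put $c_j=\int_{I_j}s^{r/2}q(s)^{-r}ds$, and recall that $|X_1|$ has density $(\log(1/s))^{d-1}/(d-1)!$.

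We have $E|S_n(t)|^r\asymp(n|t|)^{r/2}$ if $n|t|\ge1$, and $E|S_n(t)|^r\le C(n|t|)^{\bar r}$ otherwise. Thus $m_n\ge cJ_n-o(1)$, and boundedness of $J_n$ is necessary.

Suppose $J_n$ is bounded, that is,
$$(2.15)\qquad\sum_{j\le m}j^{d-1}c_j\le C(\log m)^{r/2}.$$
The region $|t|<A/n$ contributes to $m_n$ and $J_n$ at most
$$C_A\,\ell_n^{-r/2}\sum_je^{-(\bar r-r/2)|j-\log n|}j^{d-1}c_j .$$
This is bounded, so (b) holds. If $J_n\to J$, then $j^{d-1}c_j=o((\log j)^{r/2})$ and the contribution tends to 0. The central limit theorem then gives $m_n\to J$.

Next, $\int_{t\ge x}q(|t|)^{-r}dt\le\int_{|x|}^1q(s)^{-r}(\log(s/|x|))^{d-1}ds$. Hence
$$(2.16)\qquad E\|\xi_1\|^2\le C+C\sum_jj^{d-1}\Big(\sum_{l\le j}(j-l+1)^{d-1}e^{-(j-l)r/2}c_l\Big)^{2/r}\le C+C\sum_jj^{d-1}c_j^{2/r}.$$
Since $d\ge2$, (2.15) gives $c_j\le Cj^{-3/4}$, and with (2.15) this shows that the last series converges. This proves (a), and also (c) when $r\ge1$.

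For $r<1$, apply $u^r\le j^{-r/4}+j^{(1-r)/4}u$ to $u=|Ug(t)|/|t|^{1/2}$ on $\{|t|\in I_j\}$. The first term contributes a finite amount to $\Phi(Ug)$, by (2.15). The second contributes a weighted $L^1$-norm of $Ug$, with coefficients $c_j'=j^{(1-r)/4}c_j$. Since $\sum j^{d-1}c_j'^2<\infty$, (2.16) with exponent 1 bounds this norm uniformly in $g$. So (c) holds, and (1.3) applies.

Finally, $J_n\ell_n^{r/2}$ is non-decreasing. If $\limsup J_n>0$, then $m_l\ge c$ on infinitely many ranges $n\le l\le n^2$. Hence $\gamma(1)>0$, and the upper endpoint of (1.3) exceeds $\kappa$. □

**PROOF OF COROLLARY 2.** Take $r=1$, Lebesgue measure, and $\xi_1(t)=1\{X_1\le t\}-F(t)$. By duality, $\kappa^2$ is the supremum of $\operatorname{Var}\psi(X_1)$ over 1-Lipschitz $\psi$. So $\kappa=\sigma$, and we may assume $\sigma<\infty$. Then (a) holds, because $\|\xi_1\|\le|X_1|+E|X_1|$.

Put $v=F(1-F)$. The $L^1$ Berry–Esseen bound gives $|E|S_n(t)|-(2nv(t)/\pi)^{1/2}|\le C$. Use this for $|t|\le\sqrt n$, and use $E|S_n(t)|\le2nv(t)$ elsewhere. We find
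$$m_n=(\pi\ell_n)^{-1/2}\int_{-\sqrt n}^{\sqrt n}v^{1/2}+o(1).$$
Thus $m_n$ has lower and upper limits $\Gamma^-$ and $\Gamma^+$. If $\Gamma^+=\infty$, (b) fails. Otherwise, considering ranges $n\le l\le n^2$ as above gives $\gamma\equiv\Gamma^+$, and (1.3) completes the proof. □
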